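\documentclass{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{\uppercase{Sharp Tail Bounds for Group Randomized-Adaptive Designs With Bounded Response-Dependent Recruitment}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The group efficient randomized-adaptive design (Group ERADE) of Zhang and Zhang enrolls a group of random size in each calendar interval. Its allocation proportion is stated to be asymptotically normal with the Cram\'er--Rao variance under a growth condition on the sizes. This paper determines how much of that conclusion remains when the sizes lie between two integers $a<b$ but may depend on the responses already observed. We consider two treatments, responses with finite variance, independent missingness, and independent delays with finite mean. The worst-case limiting probability that the standardized allocation error exceeds $z$ is exactly the probability that a unit-variance Ornstein--Uhlenbeck process on a circle of length $\ell=\frac12\log(b/a)$ exceeds $z$ somewhere. This probability has an explicit series, and for large $z$ it is asymptotic to $\ell\tanh(\ell/2)z^2$ times the normal tail. For exponential families and smooth targets, we also prove a two-sided lower bound of the same order for every consistent design, at almost every parameter where the target has nonzero gradient. Hence no design has the Cram\'er--Rao normal limit under all such recruitment rules, and the far tail of Group ERADE can be improved by at most an absolute constant factor.
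\end{abstract}

\section{Preliminaries}

A response-adaptive design steers the proportion of patients on each treatment toward a target that depends on unknown parameters. Hu, Rosenberger and Zhang \cite{HRZ} gave a Cram\'er--Rao lower bound for the asymptotic variance of this proportion, and the ERADE of Hu, Zhang and He \cite{HZH} attains it. Zhang \cite{Z26} developed a general class of efficient designs, with functional limit theorems. For trials that update periodically, Zhai et al.\ \cite{Zhai} studied a group biased coin design with delayed and missing responses. Zhang and Zhang \cite{ZZ} then introduced Group ERADE. Their Theorems 2.1 and 2.2 state a normal limit with the Cram\'er--Rao variance as the number of calendar intervals grows.

An analysis on a calendar date has a random sample size. The only assumption on the group sizes in \cite{ZZ} limits their growth, and does not say how they are related to the responses. Such a relation is plausible, since patients and investigators may react to the progress of an adaptive trial; compare the accrual bias discussed by Rosenberger \cite{Ros}. We ask how far the conclusions of \cite{ZZ} extend to this situation, for Group ERADE or for any replacement.

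Several related worst cases are known. Proschan and Hunsberger \cite{PH} and Graf and Bauer \cite{GB} computed the largest type I error after one reassessment of the sample size. If a trial may stop anywhere in a range, the worst case is the maximum of a standardized Brownian motion over an interval, which Magirr et al.\ \cite{Mag} use as an upper bound. Recruitment with a positive minimum speed can be adjusted many times but can never stop, so neither calculation gives its worst case. The closest work concerns sums whose conditional variances are controlled within an interval. McNamara \cite{McN} studied the control problem, and Peng and Zhou \cite{PZ} give the exact one-sided tail of the resulting $G$-normal law. There the normalization is deterministic, whereas here it is the random sample size. For self-normalized sums, Lin and Zhang \cite{LZ} proved a limit theorem and Zhang \cite{Z16} obtained deviations on the logarithmic scale. We know of no earlier exact formula. Finally, reweighting the data can restore normality at a cost in variance \cite{LW,Had,Kha}.

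In this paper, we find the exact one-sided worst case for Group ERADE when group sizes lie in $[a,b]$. The main step is a coupling in which slow and fast recruitment read one sequence of increments from opposite ends. Under this coupling, a rule that sees only the past succeeds whenever a rule that sees the whole sequence would succeed. We then use a bisection construction to show that, in exponential families, no consistent design improves the far two-sided tail by more than an absolute constant, outside a null set of parameters. This lower bound assumes neither unbiasedness nor the existence of a limit law.

Section 2 gives the framework and the theorems. Section 3 evaluates the bounds at a conventional significance level, and Section 4 lists what remains open. All proofs are in the appendix.

\section{Group ERADE with Response-Dependent Recruitment}

\subsection{Framework}

Group $j$ enrolls at time $j$ and has size $\chi_j$. Let $\tau_j=\chi_1+\dots+\chi_j$. The indicator $X^{(j)}_{i,k}$ equals $1$ if patient $i$ of group $j$ receives treatment $k\in\{1,2\}$, and $N_{j,k}$ counts the patients on treatment $k$ in the first $j$ groups. Under treatment $k$ this patient has a response $\xi^{(j)}_{i,k}\in\mathbb R^d$, an indicator $\delta^{(j)}_{i,k}$ that the response is not missing, and a delay $\eta^{(j)}_{i,k}\ge0$.

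\begin{assumption}\label{A1}
All the variables $\xi,\delta,\eta$ are independent, and their laws depend only on $k$. Moreover, $\PP(\delta^{(1)}_{1,k}=0)=\beta_k<1$ and $\EE\eta^{(1)}_{1,k}<\infty$.
\end{assumption}

The tail condition used for normality in \cite{ZZ} implies a finite mean delay. A nonmissing response from group $g$ is available before group $j+1$ if its delay is less than $j+1-g$. The \emph{history} after group $j$ consists of the sizes and assignments so far and the responses available before group $j+1$.

\begin{assumption}\label{A2}
Integers $1\le a<b$ are fixed. A recruitment rule $\cR$ chooses each $\chi_{j+1}\in\{a,\dots,b\}$ from the history after group $j$, possibly with independent randomization.
\end{assumption}

Every such rule satisfies the growth and moment assumptions on group sizes in \cite{ZZ}. A \emph{design} specifies the law of the assignments in group $j+1$, given the history and $\chi_{j+1}$. It may use $a$, $b$, the $\beta_k$ and the delay laws. It is not told the response parameters or the recruitment rule.

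Let $\theta_k=\EE\xi^{(1)}_{1,k}$ and $\Theta=(\theta_1,\theta_2)$. The target proportion for treatment 1 is $\nu=\rho(\Theta)$. Let $T_{j,k}$ and $S_{j,k}$ be the number and the sum of the responses to treatment $k$ available before group $j+1$. Group ERADE \cite{ZZ}, with parameter $0\le\alpha<1$, runs as follows.

Initial Step: Assign the first two groups by restricted randomization.

Estimation Step: With fixed initial values $\theta_{0,k}$, compute
$$\widehat\theta_{j,k}=\frac{S_{j,k}+\theta_{0,k}}{T_{j,k}+1},\qquad \widehat\Theta_j=(\widehat\theta_{j,1},\widehat\theta_{j,2}),\qquad \widehat\rho_j=\rho(\widehat\Theta_j).$$

Allocation Step: Give each patient of group $j+1$ treatment 1 with probability $\alpha\widehat\rho_j$, $\widehat\rho_j$ or $1-\alpha(1-\widehat\rho_j)$, according as $N_{j,1}/\tau_j$ is above, equal to or below $\widehat\rho_j$.

\subsection{Asymptotic Properties}

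\begin{condition}\label{C1}
The covariance matrices $V_k=\mathrm{Var}(\xi^{(1)}_{1,k})$ are finite. The points $\theta_k$ and $\theta_{0,k}$ lie in an open convex set $\Omega_k$ whose closure contains the support of $\xi^{(1)}_{1,k}$.
\end{condition}

Thus $\widehat\Theta_j$ always lies in $\Omega=\Omega_1\times\Omega_2$. Put $\nu_1=\nu$, $\nu_2=1-\nu$ and $\omega_k=(1-\beta_k)\nu_k$. For a measurable function $f:\Omega\to\mathbb R$ that is differentiable at $\Theta$, define
$$\sigma_f^2=\sum_{k=1}^2\frac{\nabla_kf(\Theta)'\,V_k\,\nabla_kf(\Theta)}{\omega_k},\qquad \sigma=\sigma_\rho .$$
The quantity $\sigma^2$ is the asymptotic variance in \cite{ZZ}. It is the Cram\'er--Rao bound in exponential families.

\begin{condition}\label{C2}
The function $\rho:\Omega\to(0,1)$ is continuous, it is differentiable at $\Theta$, and $\sigma>0$.
\end{condition}

We study the standardized errors
$$Z_j=\frac{\sqrt{\tau_j}}{\sigma}\Big(\frac{N_{j,1}}{\tau_j}-\nu\Big),\qquad Z_j^f=\frac{\sqrt{\tau_j}}{\sigma_f}\big(f(\widehat\Theta_j)-f(\Theta)\big).$$
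Write $\phi$, $\Phi$ and $\overline\Phi=1-\Phi$ for the standard normal density, distribution function and tail. Set
$$\ell=\frac12\log\frac ba,\qquad \gamma=\tanh\frac\ell2=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.$$
Let $\cO$ be the continuous centered Gaussian process on $[0,\ell]$ with
\begin{equation}\label{cov}
\EE\,\cO(u)\cO(v)=\frac{\cosh(\ell/2-|u-v|)}{\cosh(\ell/2)} .
\end{equation}
It satisfies $\cO(0)=\cO(\ell)$ and is the periodic Ornstein--Uhlenbeck process \cite{KL}, scaled to unit variance. Define
$$\Psi(z)=\PP\Big(\max_{0\le u\le\ell}\cO(u)>z\Big).$$

\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A2} and Conditions \ref{C1}--\ref{C2}, Group ERADE satisfies, for every real $z$,
$$\sup_{\cR}\ \limsup_{j\to\infty}\ \PP^{\cR}(Z_j>z)=\Psi(z).$$
The supremum is unchanged if only the sizes $a$ and $b$ are allowed. The same statements hold for $-Z_j$, and for $Z_j^f$ whenever $\sigma_f>0$.
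\end{theorem}

\begin{theorem}\label{T2}
The function $\Psi$ is continuous and has the following properties.

(i) Let $\mu_1<\mu_2<\cdots$ be the positive zeros of $\mu\mapsto D_\mu(-z/\sqrt\gamma)$, where $D_\mu$ is the parabolic cylinder function. Then
$$\Psi(z)=1-\Big(1-\sqrt{a/b}\Big)\sum_{i\ge1}(a/b)^{\mu_i/2}.$$

(ii) Let $\Lambda(z)=\overline\Phi(z)+\gamma e^{-(1-\gamma^2)z^2/2}\Phi(\gamma z)$. For $z\ge0$,
$$\Lambda\Big(z/\sqrt{1-\gamma^2}\Big)\le\Psi(z)\le\Lambda(z).$$
In particular, $\Psi(0)=\sqrt b/(\sqrt a+\sqrt b)$.

(iii) As $z\to\infty$, $\Psi(z)\sim\gamma\ell\,z\phi(z)\sim\gamma\ell\,z^2\,\overline\Phi(z)$.
\end{theorem}

\begin{remark}
Since $\Psi(0)>1/2$, the normal limit in \cite{ZZ} needs an assumption beyond the growth of the group sizes. It can fail with sizes in $\{1,2\}$, no delay and no missingness. We do not dispute it for sizes generated independently of the trial. As $b/a\to\infty$, the covariance \eqref{cov} tends to that of the ordinary Ornstein--Uhlenbeck process, which is unbounded, so $\Psi(z)\to1$ for every $z$. The growth assumption alone therefore implies no nontrivial tail bound.
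\end{remark}

\begin{remark}
An investigator who may stop at any sample size between $aj$ and $bj$ faces the maximum of the ordinary Ornstein--Uhlenbeck process on an interval of length $\ell$, whose tail is asymptotic to $\ell z\phi(z)$. Control of the recruitment speed replaces that interval by a circle of the same length. In the far tail it retains the fraction $\gamma$ of the error probability of optional stopping. At $z=0$ the normalization is irrelevant, and our value agrees with the $G$-normal formula \cite{PZ}.
\end{remark}

We next turn to arbitrary designs.

\begin{condition}\label{C3}
The response to treatment $k$ is the natural statistic of a regular minimal exponential family, and $\Omega_k\ni\theta_{0,k}$ is its set of means. The target $\rho:\Omega\to(0,1)$ is continuously differentiable. The laws of missingness and delay do not depend on $\Theta$.
\end{condition}

This covers binary responses with the RSIHR or Neyman target, and Gaussian responses with the Neyman target. Call a design \emph{consistent} if $N_{j,1}/\tau_j\to\rho(\Theta)$ in probability for every $\Theta\in\Omega$ and every recruitment rule.

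\begin{theorem}\label{T3}
There are an absolute constant $c_0>0$ and a number $z_0=z_0(a,b)$ with the following property. Under Assumptions \ref{A1}--\ref{A2} and Condition \ref{C3}, fix any consistent design and any $z\ge z_0$. For Lebesgue-almost every $\Theta$ with $\nabla\rho(\Theta)\ne0$, some recruitment rule with sizes in $\{a,b\}$ gives
$$\limsup_{j\to\infty}\ \PP_\Theta^{\cR}(|Z_j|>z)\ \ge\ c_0\,\gamma\ell\,z\phi(z).$$
The rule only compares the interim estimates $\widehat\rho_j$ with fixed thresholds.
\end{theorem}

\begin{remark}
For large $z$ this bound exceeds $2\overline\Phi(z)$. Hence a consistent design can satisfy $Z_j\xrightarrow{D}\mathrm N(0,1)$ under all recruitment rules only on a null set of parameters. For Group ERADE the two-sided worst case is at most $2\Psi(z)\sim2\gamma\ell z\phi(z)$. Its far tail is therefore optimal up to a factor that does not depend on $a$, $b$, the model or the target.
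\end{remark}

\section{Numerical Illustration}

Consider binary responses with success probabilities $P_1,P_2\in(0,1)$, and take $f=P_1-P_2$. Replacing $\sigma_f$ by a consistent estimate changes $Z_j^f$ by $o_P(1)$. By Theorem \ref{T1}, $\Psi(1.96)$ is thus the worst-case asymptotic size, under Group ERADE, of the one-sided Wald test of $P_1=P_2$ at nominal level $0.025$. It does not depend on the target, on $\alpha$, on the missing rates or on the delays.

Table \ref{tab} evaluates Theorem \ref{T2}(ii), with the bounds rounded outward. No simulation is involved. The last column gives a value of $z$ with $\Lambda(z)\le0.025$, which is asymptotically valid under every recruitment rule. When group sizes can vary by a factor of four, the worst-case size is more than twice the nominal level.

\begin{table}[h]
\centering
\caption{Worst-case limiting probabilities for Group ERADE.}\label{tab}
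\begin{tabular}{cccc}
\hline
$b/a$ & $\Psi(0)$ & Bounds on $\Psi(1.96)$ & Valid critical value\\\hline
1.5 & 0.551 & $[0.032,\ 0.034]$ & 2.10\\
2 & 0.586 & $[0.039,\ 0.042]$ & 2.20\\
4 & 0.667 & $[0.055,\ 0.070]$ & 2.46\\
9 & 0.750 & $[0.075,\ 0.125]$ & 2.84\\\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}

When bounded group sizes may react to the data, the normal tail of Group ERADE must be replaced by $\Psi$, which depends only on $b/a$. Under Condition \ref{C3}, changing the design cannot remove the additional factor $z^2$ in the two-sided tail.

These are worst-case statements. The extremal rules are tuned to the parameter, to $z$ and to a sparse sequence of analysis dates. Theorem \ref{T3} concerns large $z$, and our value $c_0=5\times10^{-7}$ is not optimized. Three questions remain open: (1) the best constant in Theorem \ref{T3}; (2) the best design at a moderate $z$, where reweighting may help; (3) the exact two-sided worst case for Group ERADE, which for $z\ge0$ lies between $\Psi(z)$ and $2\Psi(z)$.

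\begin{thebibliography}{99}
\bibitem{HRZ} F. Hu, W. F. Rosenberger, L.-X. Zhang, Asymptotically best response-adaptive randomization procedures, J. Statist. Plann. Inference 136 (2006) 1911--1922.
\bibitem{HZH} F. Hu, L.-X. Zhang, X. He, Efficient randomized-adaptive designs, Ann. Statist. 37 (2009) 2543--2560.
\bibitem{Z26} L.-X. Zhang, Efficient doubly adaptive biased coin designs for multiple treatments, arXiv:2607.17176 (2026).
\bibitem{Zhai} G. Zhai, Y. Li, L. Zhang, F. Hu, Group response-adaptive randomization with delayed and missing responses, Stat. Med. 43 (2024).
\bibitem{ZZ} G. Zhang, L. Zhang, Group efficient randomized-adaptive designs with delayed and missing responses, arXiv:2606.18942 (2026).
\bibitem{Ros} W. F. Rosenberger, New directions in adaptive designs, Statist. Sci. 11 (1996) 137--149.
\bibitem{PH} M. A. Proschan, S. A. Hunsberger, Designed extension of studies based on conditional power, Biometrics 51 (1995) 1315--1324.
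\bibitem{GB} A. C. Graf, P. Bauer, Maximum inflation of the type 1 error rate when sample size and allocation rate are adapted in a pre-planned interim look, Stat. Med. 30 (2011) 1637--1647.
\bibitem{Mag} D. Magirr, T. Jaki, F. Koenig, M. Posch, Adaptive survival trials, arXiv:1405.1569 (2014).
\bibitem{McN} J. M. McNamara, Optimal control of the diffusion coefficient of a simple diffusion process, Math. Oper. Res. 8 (1983) 373--380.
\bibitem{PZ} S. Peng, Q. Zhou, A hypothesis-testing perspective on the $G$-normal distribution theory, Statist. Probab. Lett. 156 (2020).
\bibitem{LZ} Z. Lin, L.-X. Zhang, Convergence to a self-normalized $G$-Brownian motion, Probab. Uncertain. Quant. Risk 2 (2017).
\bibitem{Z16} L.-X. Zhang, Self-normalized moderate deviation and laws of the iterated logarithm under $G$-expectation, Commun. Math. Stat. 4 (2016) 229--263.
\bibitem{LW} W. Lehmacher, G. Wassmer, Adaptive sample size calculations in group sequential trials, Biometrics 55 (1999) 1286--1290.
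\bibitem{Had} V. Hadad, D. A. Hirshberg, R. Zhan, S. Wager, S. Athey, Confidence intervals for policy evaluation in adaptive experiments, Proc. Natl. Acad. Sci. USA 118 (2021).
\bibitem{Kha} K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, M. J. Wainwright, Near-optimal inference in adaptive linear regression, arXiv:2107.02266.
\bibitem{KL} A. Klein, L. J. Landau, Periodic Gaussian Osterwalder--Schrader positive processes and the two-sided Markov property on the circle, Pacific J. Math. 94 (1981) 341--367.
\bibitem{Hel} I. S. Helland, Central limit theorems for martingales with discrete or continuous time, Scand. J. Statist. 9 (1982) 79--94.
\bibitem{APP} L. Alili, P. Patie, J. L. Pedersen, Representations of the first hitting time density of an Ornstein--Uhlenbeck process, Stoch. Models 21 (2005) 967--980.
\bibitem{LLR} M. R. Leadbetter, G. Lindgren, H. Rootz\'en, Extremes and Related Properties of Random Sequences and Processes, Springer, 1983.
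\bibitem{vdV} A. W. van der Vaart, Asymptotic Statistics, Cambridge University Press, 1998.
\end{thebibliography}

\section{Appendix}

We use the martingale central limit theorem in the following form \cite{Hel}. Suppose that a martingale difference array satisfies the conditional Lindeberg condition. If the sum of its conditional variances converges in probability to a constant, its sum is asymptotically centered normal with that variance. If the variances summed up to increasing stopping times indexed by $t$ converge in probability to $t$, the partial sum process converges to Brownian motion.

\subsection{Appendix A: Martingale Approximation}

We first record facts that hold for every design and every rule. Let $\cG_j$ be generated by all variables of the first $j$ groups, observed or not, and by the randomization used up to the choice of $\chi_{j+1}$. Define the martingales
$$Q_{j,k}=\sum_{g\le j}\sum_{i\le\chi_g}X^{(g)}_{i,k}\delta^{(g)}_{i,k}\big(\xi^{(g)}_{i,k}-\theta_k\big),\qquad M_j=\frac1{\sigma_f}\sum_{k}\frac{\nabla_kf(\Theta)'Q_{j,k}}{\omega_k}.$$
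Their $j$th increments are dominated by a variable that is independent of $\cG_{j-1}$ and has a fixed square-integrable law. Hence the Lindeberg condition holds at scale $\sqrt J$, and Doob's inequality gives $\max_{j\le J}\|Q_{j,k}\|=O_P(\sqrt J)$. Both facts are uniform over designs and rules.

The contribution of pending responses is bounded by
$$\Pi_j=\sum_{g\le j}\sum_{i\le b}\sum_k\big(1+\|\xi^{(g)}_{i,k}-\theta_k\|\big)I\{\eta^{(g)}_{i,k}\ge j+1-g\}.$$
Extending the sum to all lags $j+1-g\ge1$ gives one variable that stochastically dominates every $\Pi_j$. It has finite mean and variance, because its terms are independent and $\EE\eta<\infty$. Thus $\Pi_j=O_P(1)$, and $\Pi_j=o(\sqrt j)$ a.s.\ by the Borel--Cantelli lemma.

Let $s_j=\EE[(\Delta M_j)^2\mid\cG_{j-1}]$, which is bounded. Put $v_k=(1-\beta_k)\nabla_kf'V_k\nabla_kf/(\sigma_f\omega_k)^2$, so that $\nu_1v_1+\nu_2v_2=1$. Then
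\begin{equation}\label{basic}
\begin{gathered}
\widehat\theta_{j,k}-\theta_k=\frac{Q_{j,k}+O(1+\Pi_j)}{T_{j,k}+1},\\
T_{j,k}=(1-\beta_k)N_{j,k}+O(\Pi_j)+e_{j,k},\qquad \sum_{g\le j}s_g=\sum_kv_kN_{j,k}+e_j,
\end{gathered}
\end{equation}
where $e_{j,k}$ and $e_j$ are martingales with uniformly bounded increments.

\begin{lemma}\label{L1}
In the setting of Theorem \ref{T1}, every rule gives $N_{j,1}/\tau_j\to\nu$ and $\sum_{g\le j}s_g=\tau_j+o(j)$ a.s. Moreover,
\begin{equation}\label{lin}
\max_{j\le J}\big|\tau_j\big(f(\widehat\Theta_j)-f(\Theta)\big)-\sigma_fM_j\big|=o_P(\sqrt J),
\end{equation}
and $Z_j-Z_j^\rho\to0$ in probability.
\end{lemma}

\begin{proof}
We adapt the last-crossing argument of \cite{HZH}. Which responses become available next is determined by the assignments, the delays, the missingness indicators and the responses already seen. By optional skipping, the responses to one treatment are i.i.d.\ when listed in order of availability. Hence $\widehat\theta_{j,k}\to\theta_k$ a.s.\ on $\{T_{j,k}\to\infty\}$, and otherwise $\widehat\theta_{j,k}$ is eventually constant in $\Omega_k$. In either case $\widehat\rho_j$ has a limit $\rho_\infty\in(0,1)$.

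Put $D_j=N_{j,1}-\tau_j\widehat\rho_j$ and $R_j=\tau_j(\widehat\rho_j-\rho_\infty)$. Let $A_j$ be the martingale part of $N_{j,1}$, and let $c=(1-\alpha)\min(\rho_\infty,1-\rho_\infty)/2$. Let $l$ be the last index in $[2,j]$ with $D_l\le0$, or $l=2$ if there is none. Groups $g=l+2,\dots,j$ use the probability $\alpha\widehat\rho_{g-1}$, which is at most $\rho_\infty-c$ for all large $g$. Summing the increments of $D$ from $l$ to $j$, and treating $-D$ in the same way, gives
\begin{equation}\label{track}
|D_j|\le C+\max_{l\le j}\big\{|(A_j-R_j)-(A_l-R_l)|-c(j-l)\big\}
\end{equation}
with a finite random $C$ that does not depend on $j$.

Both $A_j$ and $R_j$ are $o(j)$ a.s., so $N_{j,1}/\tau_j\to\rho_\infty$. By \eqref{basic}, both $T_{j,k}$ tend to infinity. Therefore $\rho_\infty=\nu$, $T_{j,k}/\tau_j\to\omega_k$ and $\sum_{g\le j}s_g=\tau_j+o(j)$ a.s. By differentiability and \eqref{basic}, the difference in \eqref{lin} is a.s.\ $o(1)\sum_k\|Q_{j,k}\|+o(\sqrt j)$. This proves \eqref{lin}.

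Take $f=\rho$ and replace $R$ by $\sigma M$ in \eqref{track}, at a cost of $o_P(\sqrt j)$. By Doob's inequality, the terms with $j-l\le j^{3/4}$ are at most $O_P(j^{3/8})$. The other terms are at most $O_P(\sqrt j)-cj^{3/4}$. Hence $D_j=o_P(\sqrt j)$.
\end{proof}

\subsection{Appendix B: Proof of Theorem \ref{T1}}

Let $W$ be a standard Brownian motion. For $0\le t\le1$ put
$$n_t=at+b(1-t),\qquad G(t)=\frac{\sqrt a\,W(t)+\sqrt b\,(W(1)-W(t))}{\sqrt{n_t}}.$$
For $t\le t'$, the covariance of the numerators is
$$at+\sqrt{ab}\,(t'-t)+b(1-t')=\frac{\sqrt a\,n_t+\sqrt b\,n_{t'}}{\sqrt a+\sqrt b}.$$
The change of time $u=\frac12\log(b/n_t)$ therefore turns $G$ into a process with covariance \eqref{cov}. Thus
\begin{equation}\label{PsiG}
\Psi(z)=\PP\Big(\max_{0\le t\le1}G(t)>z\Big).
\end{equation}
Given the bridge $W(t)-tW(1)$, this maximum is strictly increasing in $W(1)$. So it has no atoms, and $\Psi$ is continuous.

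The key step is an exact identity for finitely many stages. Let $\varepsilon_1,\dots,\varepsilon_K$ be i.i.d. A \emph{strategy} chooses each $c_i\in\{a,b\}$ as a function of $\varepsilon_1,\dots,\varepsilon_{i-1}$. Put
$$S_i=\sum_{l\le i}\sqrt{c_l}\,\varepsilon_l,\qquad m_i=\#\{l\le i:c_l=a\},\qquad m_i'=m_i+K-i.$$

\begin{lemma}\label{L2}
For real numbers $g_0,\dots,g_K$, every strategy satisfies
$$\PP(S_K>g_{m_K})\le\PP\Big(\sqrt a\sum_{l\le m}\varepsilon_l+\sqrt b\sum_{l>m}\varepsilon_l>g_m\ \text{ for some }0\le m\le K\Big).$$
Equality holds for the strategy
\begin{equation}\label{strategy}
c_{i+1}=a\quad\text{if and only if}\quad(\sqrt b-\sqrt a)S_i\ge\sqrt b\,g_{m_i'}-\sqrt a\,g_{m_i}.
\end{equation}
\end{lemma}

\begin{proof}
Place i.i.d.\ copies $x_1,\dots,x_K$ of $\varepsilon_1$ in a row. When the strategy chooses $a$, give it the leftmost unused variable. When it chooses $b$, give it the rightmost. The index is determined by the variables already used, so the variables received are i.i.d., and we may take them to be the $\varepsilon_i$. Put
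$$H_m=\sqrt a\sum_{l\le m}x_l+\sqrt b\sum_{l>m}x_l-g_m.$$
Then $S_K-g_{m_K}=H_{m_K}\le\max_mH_m$, which proves the inequality.

After $i$ steps, the possible values of $m_K$ are $m_i,\dots,m_i'$. If $x$ denotes the sum of the unused variables, then
$$H_{m_i}=S_i+\sqrt b\,x-g_{m_i},\qquad H_{m_i'}=S_i+\sqrt a\,x-g_{m_i'}.$$
The unknown $x$ cancels in $\sqrt bH_{m_i'}-\sqrt aH_{m_i}$, and \eqref{strategy} chooses $a$ exactly when this difference is nonnegative. Choosing $a$ discards the candidate $m_i$, and in that case $H_{m_i}>0$ implies $H_{m_i'}>0$. Choosing $b$ discards $m_i'$, and in that case $H_{m_i'}>0$ implies $H_{m_i}>0$. So if some $H_m$ is positive, a candidate with a positive value survives every step, and $H_{m_K}>0$.
\end{proof}

By Lemma \ref{L1}, it suffices to prove the theorem for $Z_j^f$. The choices $f=\pm\rho$ then give the statements for $\pm Z_j$.

\medskip\noindent\emph{Lower bound.} Fix $K$ and let $g_m=z\sqrt{am+b(K-m)}$. Put $J_n=K\cdot n!$, and use size $a$ up to group $J_K$. For $n>K$ and $J=J_n$, divide the groups in $(J_{n-1},J]$ into $K$ blocks with endpoints $j_0=J_{n-1}$ and $j_i=iJ/K$ for $1\le i\le K$. Write $R_j^f=\tau_j(f(\widehat\Theta_j)-f(\Theta))/\sigma_f$. Throughout block $i$, use the size $c_i$ obtained by applying \eqref{strategy} to the observed values
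$$\widehat\varepsilon_l=\frac{R^f_{j_l}-R^f_{j_{l-1}}}{\sqrt{c_lJ/K}},\qquad l<i.$$
This defines a single recruitment rule.

By Lemma \ref{L1}, each $\widehat\varepsilon_i$ is, up to $o_P(1)$, a sum of martingale differences over block $i$ whose conditional variances add up to $1+o(1)$. The blocks are disjoint, so $(\widehat\varepsilon_1,\dots,\widehat\varepsilon_K)$ converges in law to a standard normal vector. Since $j_0/J\to0$, we have $Z_J^f=S_K/\sqrt{c_1+\dots+c_K}+o_P(1)$, with $S_K$ computed from the $\widehat\varepsilon_i$. This function of the $\widehat\varepsilon_i$ is continuous outside finitely many hyperplanes. The continuous mapping theorem and Lemma \ref{L2} give
$$\liminf_{n\to\infty}\PP(Z^f_{J_n}>z)\ge\PP\Big(\max_{0\le m\le K}G(m/K)>z\Big).$$
The right side tends to $\Psi(z)$ as $K\to\infty$.

\medskip\noindent\emph{Upper bound.} Fix any rule. Its sizes may lie strictly between $a$ and $b$, so we give the groups artificial labels. Put $C_0=0$, and define recursively
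$$c_j=\begin{cases}a,&C_{j-1}<j-1,\\ b,&C_{j-1}\ge j-1,\end{cases}\qquad C_j=C_{j-1}+\frac{s_j}{c_j}.$$
These variables are predictable. We claim that $C_j=j+o(j)$ a.s. If $C_j<j$, let $l<j$ be the last index with $C_l\ge l$. The groups $l+2,\dots,j$ have label $a$, so Lemma \ref{L1} gives
$$C_j-j\ge-1+\frac{\tau_j-\tau_{l+1}}a-(j-l-1)-o(j)\ge-1-o(j).$$
The case $C_j\ge j$ follows in the same way from $\chi_g\le b$ and the boundedness of $s_g$.

For a horizon $J$ and $c\in\{a,b\}$, define
$$y_{j,c}=\sum_{g\le j:\ c_g=c}\frac{s_g}{cJ},\qquad W^J_c(t)=\sum_{j\le J}I\{c_j=c,\ y_{j,c}\le t\}\frac{\Delta M_j}{\sqrt{cJ}},\qquad u_c=y_{J,c}.$$
By the claim and Lemma \ref{L1}, a.s.,
\begin{equation}\label{clock}
u_a+u_b\to1,\qquad au_a+bu_b-\tau_J/J\to0.
\end{equation}
Each $W^J_c$ is a martingale indexed by its own conditional variance and is constant from $u_c$ on. If we append independent $\mathrm N(0,1/J)$ increments after step $J$, the functional central limit theorem applies. Stopping does not increase the modulus of continuity, so each $W^J_c$ is asymptotically equicontinuous in probability.

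Now join the two processes from opposite ends:
$$W^J(t)=W^J_a(t)+W^J_b(u_b)-W^J_b(1-t),\qquad0\le t\le1.$$
This is the sum of $\Delta M_j/\sqrt{c_jJ}$ over a predictable set of indices that increases with $t$. By \eqref{clock}, its conditional variances add up to
$$\min(t,u_a)+(u_b-1+t)^++O(1/J)\longrightarrow t.$$
The martingale central limit theorem and the Cram\'er--Wold device give the finite-dimensional distributions of $W$ in the limit. Together with equicontinuity, this shows that $W^J$ converges in law to $W$ in the uniform norm.

Let $t_J=\min(u_a,1)$. Equicontinuity and \eqref{clock} give $\tau_J/J=n_{t_J}+o(1)$ and
\begin{align*}
\frac{M_J}{\sqrt J}&=\sqrt a\,W_a^J(u_a)+\sqrt b\,W_b^J(u_b)\\
&=\sqrt a\,W^J(t_J)+\sqrt b\,\big(W^J(1)-W^J(t_J)\big)+o_P(1).
\end{align*}
Hence $Z_J^f\le\sup_tG^J(t)+o_P(1)$, where $G^J$ is formed from $W^J$ as $G$ is from $W$. By \eqref{PsiG} and the continuity of $\Psi$, $\limsup_J\PP(Z_J^f>z)\le\Psi(z)$. \qed

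\subsection{Appendix C: Proof of Theorem \ref{T2}}

Continuity was shown after \eqref{PsiG}.

(i) Let $p_t(x,x')$ be the transition density of the diffusion with generator $\partial_x^2-x\partial_x$. Then $(1-e^{-\ell})p_\ell(x,x)$ is the $\mathrm N(0,1/\gamma)$ density, which is the density of $\cO(0)/\sqrt\gamma$. By \eqref{cov}, given that $\cO/\sqrt\gamma$ starts at $x$, its mean and covariance are
$$x\,\frac{\cosh(\ell/2-u)}{\cosh(\ell/2)}\qquad\text{and}\qquad\frac{2\sinh u\,\sinh(\ell-v)}{\sinh\ell}\quad(u\le v).$$
These are the mean and covariance of the bridge of the diffusion from $x$ to $x$ in time $\ell$. Put $y=z/\sqrt\gamma$, and let $p^y_t$ be the transition density killed at $y$. It follows that
$$1-\Psi(z)=(1-e^{-\ell})\int_{-\infty}^yp^y_\ell(x,x)\,dx.$$
The killed generator has discrete spectrum. Its eigenfunctions are $e^{x^2/4}D_\mu(-x)$, with eigenvalue $-\mu$, where $D_\mu(-y)=0$; see \cite{APP}. With these functions normalized to $\psi_i$ in $L^2((-\infty,y),\phi\,dx)$, we have $p_\ell^y(x,x)=\phi(x)\sum_ie^{-\mu_i\ell}\psi_i(x)^2$. Integrating and using $e^{-\ell}=\sqrt{a/b}$ gives (i).

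(ii) Given $W(1)=x$, the numerator of $G$ is a Brownian bridge from $\sqrt b\,x$ to $\sqrt a\,x$ with variance parameter $(\sqrt b-\sqrt a)^2$. Let $l(t)=\sqrt a\,t+\sqrt b\,(1-t)$. For $x<z$, the reflection principle shows that the bridge crosses the line $zl(t)$ with probability
$$\exp\Big\{-\frac{2\sqrt{ab}\,(z-x)^2}{(\sqrt b-\sqrt a)^2}\Big\}=\exp\Big\{-\frac{(\gamma^{-2}-1)(z-x)^2}2\Big\}.$$
Integrating against $\phi(x)$ and adding $\overline\Phi(z)$ gives $\Lambda(z)$. The concave function $\sqrt{n_t}$ lies above its chord $l(t)$ and below its tangent at $n_t=\sqrt{ab}$, which is $l(t)/\sqrt{1-\gamma^2}$. Now (ii) follows from \eqref{PsiG}.

(iii) We use Pickands' theorem \cite[Chapter 12]{LLR}. If a continuous centered stationary Gaussian process has covariance $1-C|u|+o(|u|)$ at zero, and covariance less than $1$ on $(0,L]$, then its maximum on $[0,L]$ has tail asymptotic to $CLz\phi(z)$. By \eqref{cov}, this applies to $\cO$ with $C=\gamma$ and any $L<\ell$. Letting $L\uparrow\ell$ gives the lower bound. Covering $[0,\ell]$ by its two halves gives the upper bound. \qed

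\subsection{Appendix D: Proof of Theorem \ref{T3}}

We construct about $\gamma\ell z^2$ recruitment schedules, up to a constant, and a rule that selects among them by bisection. Each schedule contributes, on average, a fixed fraction of a normal tail to the error probability, whatever the design does.

\medskip\noindent\emph{Step 1: the schedules.} A schedule is a left-continuous step function $r:(0,1]\to\{a,b\}$. Put $n(t)=\int_0^tr$. At time $t$, the final value $\bar n=n(1)$ is confined to the interval with endpoints
$$L=n(t)+a(1-t),\qquad U=n(t)+b(1-t).$$
Speed $b$ raises $L$ and leaves $U$ fixed. Speed $a$ lowers $U$ and leaves $L$ fixed.

Use speed $a$ up to time $1/2$. At that time $\log(U/L)=\lambda$, where $\lambda=\log\frac{a+b}{2a}\ge\ell$. Then make $K$ successive decisions. At each decision set $m=\sqrt{LU}$, and either go \emph{fast}, using speed $b$ until $L=m$, or go \emph{slow}, using speed $a$ until $U=m$. After the last of these stages, go fast once more and finish at speed $a$. Then $\bar n$ is the geometric midpoint of the interval left by the $K$ decisions. This defines $2^K$ schedules.

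For a given schedule, let $t_i$, $n_i=n(t_i)$ and $m_i$ be the values at decision $i=0,\dots,K-1$. At that decision $\log(U/L)=\lambda_i:=\lambda2^{-i}$, and the schedule goes fast exactly when $\bar n>m_i$. For a standard Brownian motion $B$, put
$$\bar B=B(\bar n)/\bar n,\qquad\zeta_i=B(n_i)/n_i-\bar B,$$
$$\Gamma_r=\Big\{1/z+\sqrt{\bar n}\,|\zeta_i|<z\big|\sqrt{\bar n/m_i}-1\big|\ \text{ for all }i<K\Big\}.$$
The vector $(\zeta_i)$ is independent of $\bar B$, and $\mathrm{Var}\,\zeta_i=1/n_i-1/\bar n$.

\begin{lemma}\label{L3}
Let $q=b/(b-a)$, and let $K$ be the largest integer with $z^2\lambda_K\ge500^2q$. For all large $z$,
$$\sum_r\PP(\Gamma_r)\ge2^{K-1}>10^{-6}\gamma\ell z^2.$$
\end{lemma}

\begin{proof}
Choose $r$ uniformly, and let $w_i=|\log(\bar n/m_i)|$. Then $w_i$ is uniform on the points $(k+\frac12)\lambda_K$ with $0\le k<2^{K-i-1}$. In particular, $w_i\ge\lambda_K/2$ and $\PP(w_i\le x)\le4x/\lambda_i$. Since $t_i\ge1/2$, we have $n_i\ge L/2$ at decision $i$. Also $\bar n-n_i\le U-n_i=q(U-L)$. Therefore
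$$\bar n\,\mathrm{Var}\,\zeta_i\le2q(e^{\lambda_i}-1).$$

Suppose that $\lambda_i\le1$. This variance is then at most $4q\lambda_i$. Moreover, $|\sqrt{\bar n/m_i}-1|\ge1-e^{-w_i/2}\ge w_i/3$, and $1/z\le zw_i/6$ by the choice of $K$. Let $\varepsilon$ be an independent standard normal variable. The $i$th inequality in $\Gamma_r$ fails with probability at most
$$\PP\Big(w_i\le\frac{12\sqrt{q\lambda_i}\,|\varepsilon|}z\Big)\le\frac{48}z\sqrt{\frac q{\lambda_i}}\le\frac{48}{500}\,2^{-(K-i)/2}.$$
These bounds sum to less than $1/4$.

There are finitely many $i$ with $\lambda_i>1$, and they do not depend on $z$. For each of them the variance is bounded, while $w_i$ converges in law to the uniform distribution on $[0,\lambda_i/2]$ as $z\to\infty$. Their failure probabilities therefore tend to zero. This proves the first inequality.

Maximality of $K$ gives $2^{K-1}>10^{-6}\lambda z^2/q$. The second inequality follows from $\lambda\ge\ell$ and $1/q\ge\gamma$.
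\end{proof}

Choose $z_0$ so that, for $z\ge z_0$, Lemma \ref{L3} holds and
$$\Delta_z:=\overline\Phi(z)-\overline\Phi(z+1/z)\ge\frac{\phi(z)}{2z}.$$
This is possible because $\Delta_z\sim(1-e^{-1})\phi(z)/z$. Fix such a $z$, and put $p_*=c_0\gamma\ell z\phi(z)$ with $c_0=5\times10^{-7}$. Then
\begin{equation}\label{gap}
\Delta_z\sum_r\PP(\Gamma_r)>p_*.
\end{equation}

\medskip\noindent\emph{Step 2: from single rules to uniform bounds.} A \emph{threshold rule} determines each $\chi_{j+1}\in\{a,b\}$ from finitely many comparisons of $\widehat\rho_1,\dots,\widehat\rho_j$ with rational numbers. A \emph{segment} $\pi$ is such a rule for the first $|\pi|$ groups only. There are countably many segments.

We use the following observation twice. Fix $\Theta$, and let $F_j$ be events determined by the history after group $j$. Suppose that $\limsup_j\PP_\Theta^{\cR}(F_j)<p$ for every threshold rule. Then every segment has an extension $\pi$ such that
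\begin{equation}\label{unif}
\PP_\Theta^{\cR}(F_j)\le p\quad\text{for all $j>|\pi|$ and all threshold rules $\cR$ that begin with $\pi$.}
\end{equation}
Otherwise, we could extend the segment repeatedly, each time up to a later index $j$ with $\PP_\Theta(F_j)>p$. Later extensions do not change these probabilities. The resulting rule would contradict the hypothesis.

Let $E_\pi$ be the set of $\Theta$ with $\nabla\rho(\Theta)\ne0$ for which \eqref{unif} holds with $F_j=\{|Z_j|>z\}$ and $p=p_*$. Every parameter at which the conclusion of the theorem fails belongs to some $E_\pi$. It suffices to show that each $E_\pi$ is null. We pass to local alternatives, in the spirit of the classical almost-everywhere efficiency bounds \cite[Chapter 8]{vdV}.

Suppose that $E_\pi$ has positive outer measure. By Lebesgue's density theorem, it contains a point $\Theta$ of outer density one. From now on $\nu$, $\sigma$, $V_k$ and $M_j$ are evaluated at this point, with $f=\rho$. By consistency and the observation above, for each integer $s\ge1$ there is an extension $\pi_s$ of $\pi$ for which \eqref{unif} holds at $\Theta$ with
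$$F_j=\{|N_{j,1}/\tau_j-\nu|>1/s\},\qquad p=1/s.$$
Put $J=J_s=s(1+|\pi_s|)$. All limits below are as $s\to\infty$.

Let $\mathbf d=(d_1,d_2)$ with $d_k=V_k\nabla_k\rho(\Theta)/(\sigma\omega_k)$. Then
$$\nabla\rho(\Theta)'\mathbf d=\sigma,\qquad\sum_k\omega_kd_k'V_k^{-1}d_k=1.$$
Since $\Theta$ has outer density one, for each real $h$ we can choose $\Theta_s(h)\in E_\pi$ with $\sqrt J(\Theta_s(h)-\Theta)\to h\mathbf d$.

\medskip\noindent\emph{Step 3: the limit for a fixed schedule.} For each of the $2^K$ schedules $r$, consider the rule that follows $\pi_s$ and then uses $\chi_j=r(j/J)$ up to group $J$. Under $\Theta$, the choice of $\pi_s$ gives $N_{j,1}/\tau_j\to\nu$ in probability at $j=j_i:=\lfloor t_iJ\rfloor$ and at $j=J$. Also $\tau_{j_i}/J\to n_i$ and $\tau_J/J\to\bar n$. By \eqref{basic} and the martingale central limit theorem, jointly,
\begin{equation}\label{limit}
\frac{\sqrt J(\widehat\rho_{j_i}-\nu)}\sigma\xrightarrow{D}\frac{B(n_i)}{n_i}\quad(i<K),\qquad\frac{M_J}{\sqrt J}\xrightarrow{D}B(\bar n).
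\end{equation}
Pass to a subsequence, common to all schedules, along which $\sqrt J(N_{J,1}/\tau_J-\nu)/\sigma$ converges jointly with \eqref{limit} to a variable $Y$ with values in $[-\infty,\infty]$.

Consider the likelihood of the sizes, assignments, delays, missingness indicators and nonmissing responses of the first $J$ groups. The factors that come from the design and the rule do not involve the parameter. The natural parameter has derivative $V_k^{-1}$ with respect to the mean. A Taylor expansion therefore shows that the log-likelihood ratio of $\Theta_s(h)$ to $\Theta$ is
$$\frac h{\sqrt J}\sum_kd_k'V_k^{-1}Q_{J,k}-\frac{h^2\bar n}2\sum_k\omega_kd_k'V_k^{-1}d_k+o_P(1)=\frac{hM_J}{\sqrt J}-\frac{h^2\bar n}2+o_P(1).$$
The limiting ratio $\exp\{hB(\bar n)-h^2\bar n/2\}$ has mean one. By Le Cam's third lemma \cite[Theorem 6.6]{vdV}, the same statistics converge under $\Theta_s(h)$ to the law $\PP^r_h$ obtained by tilting their limit by this ratio. Under $\PP_h^r$ we have $\bar B\sim\mathrm N(h,1/\bar n)$. The conditional law of $((\zeta_i),Y)$ given $\bar B$ does not depend on $h$, since the ratio is a function of $\bar B$.

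\medskip\noindent\emph{Step 4: the bisection rule.} Fix $h$. Follow $\pi_s$ and then the construction of Step 1, going fast at decision $i$ if and only if
$$\Big|\frac{\sqrt J(\widehat\rho_{j_i}-\nu)}\sigma-h\Big|<\frac z{\sqrt{m_i}}.$$
Move each of the two thresholds for $\widehat\rho_{j_i}$ by at most $1/J$ to make it rational. This is a threshold rule beginning with $\pi$. Since $\Theta_s(h)\in E_\pi$, its probability of $\{|Z_J|>z\}$ at $\Theta_s(h)$ is at most $p_*$. Here $Z_J$ is centered and scaled at $\Theta_s(h)$.

Split this event according to the schedule selected. The design sees only the history and the current group size. Hence the part belonging to $r$ equals the probability, under the fixed schedule $r$, that $|Z_J|>z$ and all $K$ comparisons agree with $r$. Let $\mathcal A_r(h)$ be the event that
$$\sqrt{m_i}\,|B(n_i)/n_i-h|$$
is less than $z$ at each fast decision of $r$ and greater than $z$ at each slow decision. We have $\sqrt J(\rho(\Theta_s(h))-\nu)\to h\sigma$, and $\sigma$ is continuous in the parameter. The portmanteau theorem for open sets gives
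\begin{equation}\label{each}
\sum_r\PP^r_h\big(\mathcal A_r(h),\ \sqrt{\bar n}\,|Y-h|>z\big)\le p_*\qquad\text{for every real }h.
\end{equation}

\medskip\noindent\emph{Step 5: averaging over $h$.} Fix $r$. Suppose that $\Gamma_r$ holds and that $z<\sqrt{\bar n}\,|\bar B-h|<z+1/z$. Then, for every $i$,
$$\Big|\sqrt{\bar n}\,|B(n_i)/n_i-h|-z\Big|<\big|z\sqrt{\bar n/m_i}-z\big|.$$
The schedule goes fast exactly when $\bar n>m_i$, so this implies $\mathcal A_r(h)$.

The values of $h$ just considered form two intervals, one on each side of $\bar B$. If $Y\ge\bar B$, then $\sqrt{\bar n}|Y-h|>z$ throughout the left interval. If $Y<\bar B$, the same holds throughout the right interval. For $\bar B=x$, the density $\sqrt{\bar n}\,\phi(\sqrt{\bar n}(x-h))$ integrates in $h$ to $\Delta_z$ over either interval. Both intervals lie in $[-H,H]$ when $|x|\le H-H_0$, where $H_0=(z+1/z)/\sqrt a$.

Condition on $\bar B=x$ and apply Fubini's theorem. The conditional law does not depend on $h$, and $\Gamma_r$ is independent of $\bar B$. Hence
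$$\int_{-H}^H\PP^r_h\big(\mathcal A_r(h),\ \sqrt{\bar n}\,|Y-h|>z\big)\,dh\ \ge\ 2(H-H_0)\,\Delta_z\,\PP(\Gamma_r).$$
Sum over $r$, use \eqref{each}, divide by $2H$ and let $H\to\infty$. This gives $\Delta_z\sum_r\PP(\Gamma_r)\le p_*$, contradicting \eqref{gap}. Every $E_\pi$ is therefore null, which proves the theorem. \qed

\end{document}
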